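# The Fisher Floor: How Small Can the Fisher Dimension of a Causal Graph Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher dimension of a linear Gaussian causal model is the inverse square of its weakest edge partial correlation. We ask how small it can be on a given graph when the parameters are chosen as favorably as possible, and call the answer the Fisher floor. We determine the floor of every graph at bounded condition number. It has order $\Delta$ for a single DAG and order $\Delta+\omega^2$ for a Markov equivalence class, where $\Delta$ is the maximum degree and $\omega$ is the size of the largest clique of reversible edges. The main step is an inequality for arbitrary $d\times d$ correlation matrices $R$. If all partial correlations of all orders have magnitude at least $\mu$, then $\det R\le\exp(d-c\mu d^2)$, whereas the classical product formula gives only $\mu^2$ in the exponent. Consequently, models with bounded variance-to-noise ratios cannot be strongly faithful at a level above $O(1/\Delta)$. For complete DAGs we also show that the floor at condition number $\kappa\le e^{\sqrt d}$ is $(d/\log\kappa)^2$, up to powers of $\log\log\kappa$.

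## 1. Introduction

Observational data identify a Gaussian DAG $G$ on $d$ variables at best up to its Markov equivalence class (MEC) $[G]$. Minimax results describe the hardest instances of such problems (Gao et al., 2022; Lou et al., 2021). To separate easy instances from hard ones, Doan et al. (2026) introduced the Fisher dimension $1/\rho_{\min}^2$. Here $\rho_{\min}$ is the smallest magnitude of a partial correlation between a node and a parent, given the other parents. They argue that this quantity is bounded in well-conditioned models on every graph, including complete graphs, so that difficulty comes from parameters and not from structure.

This raises a prior question: *does every graph have an easy instance?* Partial correlations constrain one another. Moreover, each member of an MEC tests its edges with its own conditioning sets, and a weak edge in any member makes the class hard to certify. We show that these constraints impose a floor on the Fisher dimension, and we compute it from the graph.

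### 1.1. Our contributions

First, we prove that every $d\times d$ covariance matrix with condition number $\kappa$ has a partial correlation of magnitude $O((1+\log\kappa)/d)$ (Theorem 3.3). For fixed $\kappa$, the classical bound is $O(d^{-1/2})$.

Second, we determine the Fisher floor of every DAG and every MEC, up to factors depending only on $\kappa$ (Theorem 3.5). This gives a sample size lower bound of order $\Delta+\omega^2$ at every well-conditioned instance (Corollary 3.6).

Third, we show that the Fisher dimension is unbounded in the regime of Doan et al. (Section 4.1), and we bound the attainable level of strong faithfulness on every graph (Corollary 4.1).

Fourth, we show that the logarithm in our inequality is necessary. An explicit construction attains it up to powers of $\log\log\kappa$ (Theorem 5.2). The complete class has a bounded floor exactly when exponentially large condition numbers are allowed.

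### 1.2. Related Works

High-dimensional consistency results assume lower bounds on many partial correlations or regression coefficients at once. Examples are strong faithfulness (Kalisch & Bühlmann, 2007) and a beta-min condition over all orderings (van de Geer & Bühlmann, 2013). The closest work to ours is Uhler et al. (2013), who show that strong faithfulness fails on a large volume of parameters. We identify a level above which it fails for all well-conditioned parameters.

The earlier obstructions we know of have square-root order. Lou et al. (2021) note that a polytree of in-degree $q$ has $\rho_{\min}<q^{-1/2}$, and our degree bound extends this observation. The classical factorization of a determinant into partial correlations (see Kurowicka & Cooke, 2006) gives the same order for cliques. Chaudhuri (2014) compares partial correlations qualitatively as the conditioning set varies.

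Our proofs borrow three tools: the averaging argument known as the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012), restricted invertibility (Bourgain & Tzafriri, 1987; Spielman & Srivastava, 2012), and graph signings of small norm (Marcus et al., 2015). Building faithful Gaussians near the identity goes back at least to Lněnička & Matúš (2007).

The Fisher dimension is not by itself sufficient for recovery, since orientation can cost $\rho_{\min}^{-4}$ samples (Evans, 2020; Lou et al., 2021). We use it only as a lower bound on sample size.

## 2. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change between statements. Covariance matrices are real and positive definite, $\|\cdot\|$ is the Euclidean or operator norm, and $\kappa(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

### 2.1. Linear Gaussian Structural Equation Models

We write a structural equation model (SEM) on $G$ as $X=BX+\varepsilon$. Here $B_{ij}=\beta_{ji}$ is the coefficient of $j\to i$, and $\varepsilon\sim\mathcal N(0,D)$ with $D=\mathrm{diag}(\sigma_i^2)$. For an edge $j\to i$ and $S=\mathrm{Pa}(i)\setminus\{j\}$, the standard regression identity is

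$$\rho_{ij|S}^2=\beta_{ji}^2\,\frac{\mathrm{Var}(X_j\mid X_S)}{\mathrm{Var}(X_i\mid X_S)}.\tag{1}$$

The *variance-to-noise ratio* is $\chi=\max_i\mathrm{Var}(X_i)/\sigma_i^2$. It satisfies $1\le\chi\le\kappa(\Sigma)$.

### 2.2. Markov Equivalence Classes

Let $\Delta$ be the maximum degree of $G$. Let $\omega$ be the size of the largest clique of undirected edges in the CPDAG of $[G]$, with $\omega=1$ if there are no such edges. We use the following standard facts (Andersson et al., 1997; Hauser & Bühlmann, 2012).

- Each undirected component $\tau$ of the CPDAG is chordal. All its nodes have the same set $P_\tau$ of parents outside $\tau$.
- The members of $[G]$ arise by orienting each component, independently, without cycles or v-structures. So in any member, the parents of $v\in\tau$ are $P_\tau\cup N$, where $N\cup\{v\}$ is a clique of $\tau$.
- Any clique of $\tau$, in any order, can be placed first in such an orientation.

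### 2.3. Conditional Blocks and Margins

For disjoint sets $A,S$, the *conditional block* $\Sigma_{A|S}$ is the covariance of $X_A$ given $X_S$. Its spectrum lies in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. If $A,S,S'$ partition the variables, then

$$(\Sigma^{-1})_{A|S'}=(\Sigma_{A|S})^{-1}.\tag{2}$$

For $\Sigma$ of size $d\ge2$ with correlation matrix $R$, define

$$\mu(\Sigma)=\min_{i\ne j,\ S\subseteq[d]\setminus\{i,j\}}|\rho_{ij|S}|,\qquad L(\Sigma)=-\frac1d\log\det R.$$

We call $\mu$ the *margin*. Rescaling variables preserves it, and by (2) so does inverting $\Sigma$. Passing to a conditional block cannot decrease it. Writing $\det R$ as a product of ratios of conditional to marginal variances gives $0\le L(\Sigma)\le\log\kappa(\Sigma)$.

## 3. Fisher Floor and Main Results

### 3.1. Definition of the Fisher Floor

**Definition 3.1** (Fisher Floor). Let $G$ have at least one edge. For $\Sigma$ Markov and faithful to $G$, put

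$$\mathcal F(G,\Sigma)=\max_{j\to i\text{ in }G}\rho_{ij|\mathrm{Pa}(i)\setminus\{j\}}^{-2},\qquad \mathcal F([G],\Sigma)=\max_{H\in[G]}\mathcal F(H,\Sigma).$$

The floors $\Phi_\kappa(G)$ and $\Phi_\kappa([G])$ are the infima of these quantities over all such $\Sigma$ with $\kappa(\Sigma)\le\kappa$.

*Remark* 3.2 (Two Readings). Doan et al. compute $\mathcal F(G,\Sigma)$ and regard it as a property of the class, but it depends on the representative. Take a triangle with $\rho_{13}=\rho_{23}=1/2$ and $\rho_{12}\to0$. The value tends to $9$ for the order $(3,1,2)$ and to infinity for $(1,2,3)$. Their lower bound argument applies to every member, which makes the maximum the natural class invariant. We treat both readings.

### 3.2. The Margin Inequality

The classical identity $\det R=\prod_{i<j}(1-\rho^2_{ij|\{1,\dots,i-1\}})$ gives $\mu\le\sqrt{2L/(d-1)}$. It uses one ordering of the variables. Using all conditioning sets removes the square root.

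**Theorem 3.3** (Margin Inequality). *Every covariance matrix $\Sigma$ of size $d\ge2$ satisfies*

$$\mu(\Sigma)\le C\,\frac{1+L(\Sigma)}{d}.$$

*Equivalently, $\det R\le\exp(d-\mu(\Sigma)d^2/C)$.*

*Proof Sketch.* We first find a conditional block of size $s\gtrsim d/(1+L)$ that is close to the identity after rescaling. Suppose its margin is much larger than $1/s$. After possibly inverting the block, we find a pair whose conditional covariance changes sign as further variables are conditioned on. These variables can be added so that each changes the covariance by $O(1/s)$. Some intermediate covariance is therefore $O(1/s)$, a contradiction. Appendices A and B give the full proof. $\square$

### 3.3. The Floor of an Arbitrary Graph

**Proposition 3.4** (Clique Bound). *Every faithful SEM on $G$ satisfies*

$$\mathcal F([G],\Sigma)\ge\frac{c\,\omega^2}{(1+\log\chi)^2}.$$

*Proof.* Since $\mathcal F\ge1$, we may assume $\omega\ge2$. Let $Q\subseteq\tau$ be an undirected clique of size $\omega$. Given $i,j\in Q$ and $S\subseteq Q\setminus\{i,j\}$, orient $\tau$ starting with $S$, then $j$, then $i$. In this member $\mathrm{Pa}(i)=P_\tau\cup S\cup\{j\}$. Hence $\mathcal F([G],\Sigma)\ge\mu(\Sigma_{Q|P_\tau})^{-2}$.

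Now order $Q$ as in $G$. The variance of $X_i$ given $X_{P_\tau}$ and its predecessors in $Q$ is at least $\sigma_i^2\ge\mathrm{Var}(X_i)/\chi$. Thus $L(\Sigma_{Q|P_\tau})\le\log\chi$, and Theorem 3.3 applies. $\square$

**Theorem 3.5** (Fisher Floor). *For every DAG $G$ with an edge and every $\kappa\ge2$,*

$$\frac{\Delta}{2\kappa}\le\Phi_\kappa(G)\le C\Delta,$$

$$c\left(\frac\Delta\kappa+\frac{\omega^2}{\log^2\kappa}\right)\le\Phi_\kappa([G])\le C(\Delta+\omega^2).$$

*Proof Sketch.* The squared partial correlations of the edges at any node sum to at most $2\kappa$. With Proposition 3.4, this gives the lower bounds. For the upper bounds we use coefficients $\pm t$, with signs chosen so that $\|B\|\le2t\sqrt\Delta$. When $\omega t$ is small, passing to another member of the class changes the magnitude of each coefficient by only $O(\omega t^2)$. Appendix C gives the full proof. $\square$

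Degree and reversible cliques are therefore the only obstructions to an instance of small Fisher dimension. In particular, at fixed $\kappa$ a complete DAG has floor $\Theta(d)$, while its class has floor $\Theta(d^2)$.

### 3.4. Lower Bound on Sample Complexity

The following is the two-point argument of Doan et al., applied to the worst member of the class.

**Corollary 3.6.** *Let $\Sigma$ be faithful to $G$, with $\kappa(\Sigma)\le\kappa$ and $\kappa\ge2$. Suppose an estimator using $n$ samples returns $[G]$ with probability at least $2/3$ under $\mathcal N(0,\Sigma)$. Suppose also that it returns $[G]$ with probability at most $1/3$ under every Gaussian that is Markov to a member of $[G]$ with one edge deleted. Then*

$$n\ge c\left(\frac\Delta\kappa+\frac{\omega^2}{\log^2\kappa}\right).$$

*Proof.* Take the member and edge $j\to i$ attaining $\mathcal F=\mathcal F([G],\Sigma)$. In that member's factorization, replace $p(x_i\mid x_{\mathrm{Pa}(i)})$ by $p(x_i\mid x_{\mathrm{Pa}(i)\setminus\{j\}})$. The KL divergence from the original law to the new one is $-\frac12\log(1-1/\mathcal F)\le 1/(2(\mathcal F-1))$. The two $n$-sample laws are at total variation distance at least $1/3$, so Pinsker's inequality gives $n\ge\frac49(\mathcal F-1)$. As $n\ge1$, it follows that $n\ge\mathcal F/4$. Apply Theorem 3.5. $\square$

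This is a best-case bound. No well-conditioned choice of parameters allows the complete class to be certified, in this sense, from $o(d^2)$ samples.

## 4. Spectrally Well-Conditioned Regime

### 4.1. The Fisher Dimension Is Not Uniformly Bounded

Doan et al. call an SEM spectrally well-conditioned if $\lambda_{\max}(\Sigma)$ is bounded above, while the noise variances and coefficient magnitudes are bounded below. These conditions bound $\chi$. So Proposition 3.4 gives $\mathcal F([G],\Sigma)=\Omega(d^2)$ for every such faithful SEM on a complete DAG, whose class consists of all $d!$ orderings.

Their Propositions 4.2 and 4.4 assert a bounded Fisher dimension in this regime. The assertion fails for a single DAG as well. Take unit noise variances and

$$X_i=-\sum_{j<i}X_j+\varepsilon_i.$$

Then $X_i=\varepsilon_i-\varepsilon_{i-1}$ with $\varepsilon_0=0$, so $\lambda_{\max}(\Sigma)\le4$. The precision matrix of $(X_1,\dots,X_i)$ has $(j,k)$ entry $i+1-\max(j,k)$. The edge $j\to i$ thus has squared partial correlation $1/(i+1-j)$, and the Fisher dimension equals $d$. An arbitrarily small perturbation makes the example faithful. The step that fails in their proof is the independence of $\varepsilon_j$ and $X_S$, since $S$ may contain descendants of $j$.

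### 4.2. A Ceiling on Strong Faithfulness

Restricted $\lambda$-strong faithfulness, for $\lambda\in(0,1)$, requires $|\rho_{ij|S}|>\lambda$ in two cases (Uhler et al., 2013, Definition 1.4). In the first, $i,j$ are adjacent and $|S|\le\Delta$. In the second, $i,j$ are nonadjacent, have a common neighbor, and are d-connected given $S$. Ordinary $\lambda$-strong faithfulness implies this condition.

**Corollary 4.1.** *Every restricted $\lambda$-strong-faithful SEM with $\Delta\ge1$ satisfies*

$$\lambda\le C\,\frac{1+\log\chi}{\Delta}.$$

*Proof.* We may assume $\Delta\ge3$. Let $v$ have degree $\Delta$, and let $A$ be the larger of its parent set and its child set. Conditioning in topological order shows that $\det R_{TT}\ge\chi^{-|T|}$ for every set $T$.

If $A$ consists of children, any two of them are d-connected through $v$ given any set of the others. So $\mu(\Sigma_{AA})>\lambda$, and $L(\Sigma_{AA})\le\log\chi$.

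If $A$ consists of parents, the same holds once $v$ is conditioned on, so $\mu(\Sigma_{A|v})>\lambda$. The correlation matrix of this block has determinant

$$\frac{\det R_{A\cup v,A\cup v}}{\prod_{a\in A}(1-R_{av}^2)}\ge\chi^{-2|A|},$$

so $L(\Sigma_{A|v})\le2\log\chi$. In both cases apply Theorem 3.3 with $|A|\ge\Delta/2$. $\square$

The usual guarantee for the PC algorithm assumes $\lambda\gtrsim\sqrt{\Delta\log d/n}$ (Kalisch & Bühlmann, 2007; Uhler et al., 2013). For bounded $\chi$, no distribution on any graph satisfies this assumption unless $n\gtrsim\Delta^3\log d$.

## 5. Special Case: Complete DAGs

For a complete DAG $K_d$ we have $\mathcal F([K_d],\Sigma)=\mu(\Sigma)^{-2}$. We now ask how much a large condition number can lower the floor.

### 5.1. Exponential Condition Numbers

The next example rests on the classical identity behind Cauchy's determinant formula.

**Proposition 5.1.** *If $\kappa\ge e^{8d}$, then $\Phi_\kappa([K_d])\le9/8$.*

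*Proof.* Let $x_i=d+i$ and $\Sigma_{ij}=1/(x_i+x_j)$. We have

$$\Sigma_{ij}-\frac{\Sigma_{ik}\Sigma_{jk}}{\Sigma_{kk}}=\frac{x_i-x_k}{x_i+x_k}\cdot\frac{x_j-x_k}{x_j+x_k}\cdot\Sigma_{ij}.$$

So eliminating a variable only multiplies the others by nonzero scalars. Hence $\Sigma$ is positive definite, and $\rho_{ij|S}^2=4x_ix_j/(x_i+x_j)^2\ge8/9$ for every $S$. The same identity gives

$$(R^{-1})_{ii}=\prod_{k\ne i}\left(\frac{x_i+x_k}{x_i-x_k}\right)^2\le\left(\frac{(4d)^{d-1}}{(i-1)!\,(d-i)!}\right)^2\le(8e)^{2d}.$$

Thus $\kappa(R)\le\operatorname{tr}R\cdot\operatorname{tr}R^{-1}\le d^2(8e)^{2d}\le e^{8d}$, and we take $R$ as the covariance. $\square$

Conversely, Theorem 3.5 shows that a bounded floor requires $\log\kappa=\Omega(d)$.

### 5.2. Intermediate Condition Numbers

One might expect the floor to stay at order $d^2$ until Cauchy matrices become available. In fact it falls steadily.

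**Theorem 5.2** (Sharpness). *Let $\ell$ be a power of two with $2\le\ell\le\sqrt d$. There is an explicit covariance matrix of size $d$ with*

$$\kappa(\Sigma)\le\ell^{14\ell},\qquad\mu(\Sigma)\ge\frac{\ell}{240\,d\log_2\ell}.$$

*Consequently, for $16\le\kappa\le e^{\sqrt d}$,*

$$c\,\frac{d^2}{\log^2\kappa}\le\Phi_\kappa([K_d])\le C\,\frac{d^2(\log\log\kappa)^4}{\log^2\kappa}.$$

*Proof Sketch.* Split the variables into clusters of size $\ell$. A Vandermonde change of basis makes any $k$ variables in a cluster reveal almost exactly its first $k$ underlying coordinates. Arbitrary conditioning sets then act like prefixes. We couple the clusters through Walsh functions, whose prefix sums are $O(\log\ell)$ on average. A whole cluster therefore perturbs a covariance only as much as $O(\log\ell)$ separate variables would. Appendix D gives the full proof. $\square$

## 6. Discussion and Outlook

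Parameters can make any graph hard, but the graph limits how easy they can make it. At bounded condition number, the least Fisher dimension of a class has order $\Delta+\omega^2$. The quadratic term appears because one distribution must have strong edges in every ordering of a reversible clique.

Three questions remain. We have not determined the floor of the complete class for $\sqrt d\ll\log\kappa\ll d$. We do not know whether the $\log\log\kappa$ factors in Theorem 5.2 can be removed. Finally, our constant in Theorem 3.3 is very large, so the result describes orders of growth and is not a numerical guide for small graphs.

## Impact Statement

This work is theoretical. It may help users of causal discovery recognize when the signal strength assumptions behind a guarantee cannot hold.

## A. Finding a Flat Conditional Block

Call a covariance matrix *flat* if its spectrum lies in $[1/1.1,\,1.1]$. Inverses and conditional blocks of flat matrices are flat. Every flat matrix is within $0.1$ of the identity in operator norm.

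We use Theorem 2 of Spielman & Srivastava (2012), applied to a square root of $P$ with their parameter equal to $0.01$.

**Theorem A.1** (Restricted Invertibility). *A nonzero positive semidefinite $m\times m$ matrix $P$ has an index set $T$ with*

$$|T|\ge\lfloor10^{-4}\operatorname{tr}P/\|P\|\rfloor,\qquad P_{TT}\succeq0.99^2\,(\operatorname{tr}P/m)\,I.$$

**Lemma A.2.** *Write $L=L(\Sigma)$. If $d/(1+L)$ exceeds an absolute constant, then $\Sigma$ has a conditional block of size at least $cd/(1+L)$ that is flat after rescaling its variables.*

*Proof.* Rescale $\Sigma$ to have unit diagonal, and put $\epsilon=10^{-7}$.

**Step 1: Find a weakly dependent block.**

For $0\le s<d$, let $\eta(s)$ be the average of $-\log\mathrm{Var}(X_i\mid X_S)$ over $|S|=s$ and $i\notin S$. This function is nonnegative and nondecreasing. Averaging the chain rule for the determinant over all orderings gives $\sum_s\eta(s)=dL$. Hence $\eta(s)\le2L$ for $s\le d/2$.

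Set $J=\lceil2(1+L)/\epsilon\rceil$ and $m=\lfloor d/(2J)\rfloor$. For some $0\le j<J$,

$$\eta(jm+m-1)-\eta(jm)\le2L/J\le\epsilon.$$

Choose disjoint uniformly random sets $S,T_0$ of sizes $jm$ and $m$. Let $R_0$ be the correlation matrix of $\Sigma_{T_0|S}$. For $i\in T_0$,

$$\log(R_0^{-1})_{ii}=\log\frac{\mathrm{Var}(X_i\mid X_S)}{\mathrm{Var}(X_i\mid X_{S\cup T_0\setminus\{i\}})}\ge0.$$

The average of these numbers over $i$ has expectation $\eta(jm+m-1)-\eta(jm)$. Fix $S,T_0$ for which the average is at most $\epsilon$. Then the set $T_1$ of indices with $(R_0^{-1})_{ii}\le e^{2\epsilon}$ has size at least $m/2$.

Let $R_1=(R_0)_{T_1T_1}$. Dropping conditioning variables increases conditional variances, so $(R_1^{-1})_{ii}\le e^{2\epsilon}$ too.

**Step 2: Bound the spectrum below.**

The eigenvalues $x$ of $R_1$ satisfy

$$\sum_x\frac{(1-x)^2}{x}=\operatorname{tr}R_1+\operatorname{tr}R_1^{-1}-2|T_1|\le10^{-6}|T_1|.$$

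Each eigenvalue below $0.99$ contributes more than $10^{-4}$. Hence $R_1\succeq0.99\,\Pi$ for an orthogonal projector $\Pi$ of rank at least $0.99|T_1|$.

Apply Theorem A.1 to $\Pi$. It yields $T_2\subseteq T_1$ with $|T_2|\ge c|T_1|$ such that $R_2=(R_1)_{T_2T_2}\succeq0.99^4I\succeq0.96I$.

**Step 3: Bound the spectrum above.**

The matrix $K=R_2^{-1}$ has norm at most $1/0.96$ and diagonal entries at least $1$. Theorem A.1 yields $T_3\subseteq T_2$ with $|T_3|\ge c|T_2|$ and $K_{T_3T_3}\succeq0.98I$. So $K_{T_3T_3}$ is flat, and so is its inverse $(R_2)_{T_3|T_2\setminus T_3}$. The latter is a rescaled conditional block of $\Sigma$.

The hypothesis on $d/(1+L)$ ensures that each rounding above loses at most a factor of two. $\square$

## B. Full Proof of the Margin Inequality

**Lemma B.1.** *If $s\ge1$ and $\Sigma$ is flat of size $2s+3$, then $\mu(\Sigma)\le160/s$.*

*Proof.* Suppose otherwise. All conditional variances exceed $0.9$. So under both $\Sigma$ and $\Sigma^{-1}$, for all distinct $i,j$ and all $S$ avoiding them,

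$$|\mathrm{Cov}(X_i,X_j\mid X_S)|>144/s.\tag{3}$$

**Step 1: Find many light positive triples.**

Call a $3\times3$ covariance matrix *light* if its three off-diagonal entries have magnitude at most $s^{-1/2}$. Call it *positive* if their product is positive.

Partition the indices uniformly at random into a triple $A$ and two sets $U,U'$ of size $s$. Put $M=\Sigma_{A|U}$. By (2), $M^{-1}=(\Sigma^{-1})_{A|U'}$.

Given $U$, the triple is uniform among the other $s+3$ indices. In their conditional block, the squared off-diagonal entries of each row sum to at most $0.01$. By Markov's inequality, $M$ fails to be light with probability at most $0.03$. The same holds for $M^{-1}$.

For $A=\{i,j,k\}$ we have

$$(M^{-1})_{ij}\det M=M_{ik}M_{jk}-M_{ij}M_{kk}.$$

If $M$ is light, then $|M_{ik}M_{jk}|\le1/s<|M_{ij}M_{kk}|$ by (3). Inversion then reverses all three off-diagonal signs, so one of $M,M^{-1}$ is positive.

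Thus, with probability at least $0.94$, one of the two matrices is both light and positive. Replacing $\Sigma$ by $\Sigma^{-1}$ if necessary, we may assume that $M$ is light and positive with probability at least $1/3$. Fix a set $U$ for which this holds conditionally. Let $\Gamma$ be the covariance of the remaining $s+3$ variables given $X_U$.

**Step 2: Choose a pair and a scale.**

Assign each light positive triple of $\Gamma$ to a pair within it whose entry has the smallest magnitude. Some pair $\{i,j\}$ receives at least

$$\frac13\binom{s+3}{3}\Big/\binom{s+3}{2}\ge\frac s9$$

triples. Let $N$ be the set of their third indices. Changing the sign of $X_j$ preserves lightness and positivity, so we may assume $r=\Gamma_{ij}>0$. Write $x_k=\Gamma_{ik}$ and $y_k=\Gamma_{jk}$. For $k\in N$,

$$x_ky_k>0,\qquad r\le|x_k|,|y_k|\le s^{-1/2}.$$

Classify $k\in N$ by the integers $p,q\ge0$ for which $|x_k|\in[2^pr,2^{p+1}r)$ and $|y_k|\in[2^qr,2^{q+1}r)$. Since $\sum_{p,q}2^{-p-q}=4$, some nonempty class $Q$ has $|Q|\ge2^{-p-q}|N|/4$. With $\alpha=2^pr$ and $\alpha'=2^qr$, we get

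$$\alpha\alpha'\le1/s,\qquad|Q|\,\alpha\alpha'\ge r^2s/36.\tag{4}$$

**Step 3: Any half of $Q$ reverses the sign.**

For $T\subseteq Q$, put

$$f(T)=\mathrm{Cov}(X_i,X_j\mid X_{U\cup T})=r-x_T^\top\Gamma_{TT}^{-1}y_T.$$

Flatness gives

$$x_T^\top\Gamma_{TT}^{-1}y_T\ge x_T^\top y_T-0.1\|x_T\|\|y_T\|\ge0.6\,|T|\,\alpha\alpha'.$$

If $|T|\ge|Q|/2$, then (4) gives $f(T)\le r-r^2s/144$. This is negative because $r>144/s$ by (3).

**Step 4: Reach half of $Q$ in small steps.**

Suppose $|T|<|Q|/2$, and let $Q'=Q\setminus T$. Given $X_{U\cup T}$, the vector of covariances between $X_{Q'}$ and $X_i$ is

$$x'=x_{Q'}-\Gamma_{Q'T}\Gamma_{TT}^{-1}x_T.$$

Since $\|\Gamma_{Q'T}\|\le0.1$ and $\|\Gamma_{TT}^{-1}\|\le1.1$, we have $\|x'\|\le1.11\|x_Q\|\le2.22\,\alpha\sqrt{|Q|}$. The corresponding vector for $X_j$ satisfies $\|y'\|\le2.22\,\alpha'\sqrt{|Q|}$.

By Cauchy–Schwarz, $\sum_{k\in Q'}|x_k'y_k'|\le5|Q|\alpha\alpha'$. So some $k\in Q'$ has $|x_k'y_k'|\le10\alpha\alpha'\le10/s$. For this $k$,

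$$|f(T\cup\{k\})-f(T)|=\frac{|x_k'y_k'|}{\mathrm{Var}(X_k\mid X_{U\cup T})}\le\frac{11}{s}.$$

Start from $T=\emptyset$ and repeat until $|T|\ge|Q|/2$. The value of $f$ passes from positive to negative in steps of at most $11/s$. At some point $|f(T)|\le11/s$, contradicting (3). $\square$

*Proof of Theorem 3.3.* If $d/(1+L)$ is at most a suitable absolute constant, the claim follows from $\mu\le1$. Otherwise Lemma A.2 gives, after dropping at most one variable, a flat rescaled block of size $2s+3$ with $s\ge cd/(1+L)$ and $s\ge1$. Its margin is at least $\mu(\Sigma)$, and at most $160/s$ by Lemma B.1. $\square$

## C. Full Proof of the Fisher Floor Theorem

*Proof of Theorem 3.5.*

**Step 1: Lower bounds.**

Multiply $\Sigma$ by a scalar so that its spectrum lies in $[1,\kappa]$. Put $M=D^{-1/2}(I-B)$. Then $M^\top M=\Sigma^{-1}$, so $\|M\|\le1$.

By (1), the squared partial correlation of the edge $j\to i$ is at most $\kappa\beta_{ji}^2/\sigma_i^2=\kappa M_{ij}^2$. The edges at a node occupy one row and one column of $M$. Their squared partial correlations therefore sum to at most $2\kappa$, which gives $\mathcal F(G,\Sigma)\ge\Delta/(2\kappa)$.

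Combining this with Proposition 3.4 and $\chi\le\kappa$ gives the lower bound for the class.

**Step 2: Choose the coefficients.**

Every graph of maximum degree at most $\Delta$ has a signing whose adjacency matrix has largest eigenvalue at most $2\sqrt\Delta$ (Marcus et al., 2015, Theorem 5.3). Apply this to the bipartite graph on two copies of $[d]$ that joins the left copy of $j$ to the right copy of $i$ whenever $j\to i$.

We obtain coefficients $\beta_{ji}=\pm t$ with $\|B\|\le2t\sqrt\Delta$. Take unit noise variances. If $t\le1/(12\sqrt\Delta)$, then $\kappa(\Sigma)\le(7/5)^2<2$.

By (1), in any member of $[G]$, an edge with coefficient $\beta$ then has squared partial correlation at least $\beta^2/2$. Taking $t=1/(12\sqrt\Delta)$ gives $\mathcal F(G,\Sigma)\le288\Delta$.

**Step 3: Compute the law of a component.**

For the class, take $t=\theta/\max(\sqrt\Delta,\omega)$, where $\theta\le1/12$ is a small absolute constant. Let $\|\cdot\|_\infty$ denote the maximum absolute row sum. Below, $O(\cdot)$ bounds on matrices are entrywise, with absolute constants. We use repeatedly that the entries of a product $YZ$ are bounded by $\|Y\|_\infty\max_{k,l}|Z_{kl}|$.

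Fix a component $\tau$ and write $P=P_\tau$. Then

$$X_\tau=B_\tau X_\tau+B'X_P+\varepsilon_\tau.$$

Every node of $P$ is a parent of every node of $\tau$. So every entry of $B'$ is $\pm t$, and $\varepsilon_\tau$ is independent of $X_P$. Each row of $B_\tau$ has fewer than $\omega$ nonzero entries, so $\|B_\tau\|_\infty\le\theta$.

Let $E=\sum_{k\ge1}B_\tau^k$. Then $\|E\|_\infty\le2\theta$, and $E=B_\tau+EB_\tau=B_\tau+O(\theta t)$. Given $X_P$, the vector $X_\tau$ has mean $WX_P$ and covariance $\Gamma$, where

$$W=(I+E)B'=B'+O(\theta t),$$

$$\Gamma=(I+E)(I+E)^\top=I+B_\tau+B_\tau^\top+O(\theta t).$$

**Step 4: Pass to another member.**

Let $v\in\tau$ have parents $P\cup N$ in some $H\in[G]$. Its regression coefficients on $N$ are $\gamma=\Gamma_{NN}^{-1}\Gamma_{Nv}$. Its coefficients on $P$ are $W_{v\cdot}-\gamma^\top W_{N\cdot}$.

Since $N\cup\{v\}$ is a clique, every entry of $\Gamma_{Nv}$ is $\pm t+O(\theta t)$. Since $|N|<\omega$, we have $\|\Gamma_{NN}-I\|_\infty=O(\theta)$. For small $\theta$ the Neumann series gives $\|\Gamma_{NN}^{-1}-I\|_\infty=O(\theta)$.

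Hence every entry of $\gamma$ is $\pm t+O(\theta t)$, and $\sum_k|\gamma_k|=O(\theta)$. The coefficients on $P$ are then also $\pm t+O(\theta t)$. For small enough $\theta$, all coefficients in all members have magnitude at least $t/2$. Therefore

$$\mathcal F([G],\Sigma)\le8/t^2\le C(\Delta+\omega^2).$$

Finally, faithful parameters are dense. A small perturbation makes either construction faithful, keeps $\kappa(\Sigma)<2$, and at most doubles the bounds. $\square$

## D. Full Proof of Sharpness

Write $\ell=2^\nu$ and index the coordinates of $\mathbb R^\ell$ by $0,\dots,\ell-1$. Let $E_k$ be the projector onto the first $k$ coordinates.

**Lemma D.1** (Subsets Act Like Prefixes). *Let $z_i=i/(8\ell^3)$ and $w_i=(1,z_i,\dots,z_i^{\ell-1})^\top$ for $1\le i\le\ell$. The projector onto the span of any $k$ of these vectors is within $1/(4\ell)$ of $E_k$ in operator norm. The matrix $W$ with rows $w_i^\top$ satisfies $\|W\|\|W^{-1}\|\le\ell^{3/2}(16\ell^3)^{\ell-1}$.*

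*Proof.* Identify vectors with polynomials of degree less than $\ell$. For a set $T$ of $k$ indices, let $p(z)=\prod_{i\in T}(z-z_i)$. The orthogonal complement of $\mathrm{span}\{w_i:i\in T\}$ is $\{pq:\deg q<\ell-k\}$.

The absolute coefficients of $p-z^k$ sum to at most $(1+1/(8\ell^2))^\ell-1\le1/(4\ell)$. Hence $\|pq-z^kq\|\le\|q\|/(4\ell)$. So every unit vector in the range of $I-E_k$ is within $1/(4\ell)$ of that complement. For orthogonal projectors $P,P'$ of equal rank, $\|P-P'\|=\|(I-P)P'\|$. This proves the first claim.

For the second, $\|W\|\le\ell$. The columns of $W^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{j\ne i}(z-z_j)/(z_i-z_j)$. Each has norm at most $(16\ell^3)^{\ell-1}$. $\square$

*Proof of Theorem 5.2.*

**Step 1: Construct the covariance.**

Let $m$ be the least power of two with $m\ge d/\ell+1$. Then $\ell\le m\le3d/\ell$. Let $\mathbb F$ be the field with $m$ elements, and fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^\nu$.

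For $p\in\mathbb F$, define the Walsh vector $h_p\in\{\pm1\}^\ell$ by $h_p(t)=(-1)^{\langle\pi(p),t\rangle}$. Here $t$ is identified with its binary digits, least significant first. Note that $h_p(t)h_q(t)=h_{p+q}(t)$.

Index the clusters by the nonzero elements of $\mathbb F$. Let $M$ be the symmetric block matrix whose $(a,b)$ block is $h_{ab}h_{ab}^\top$, where $ab$ is the field product.

The $\ell$ distinct Walsh vectors are orthogonal. For each such vector $h$, the space of block vectors $(x_ah)_a$ with scalar $x_a$ is invariant under $M$. On it, $M$ acts as $\ell$ times a symmetric $0/1$ matrix with at most $m/\ell$ ones per row. Thus $\|M\|\le m$.

Put $r=1/(20\nu m)$. Let $Z=(Z_a)_a\sim\mathcal N(0,I+rM)$, and define

$$X_{a,i}=w_i^\top Z_a.$$

There are $(m-1)\ell\ge d$ variables. Discarding the surplus preserves both claimed bounds, so we analyze the full vector. Since $\|rM\|\le1/20$, Lemma D.1 gives

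$$\kappa(\Sigma)\le\tfrac{21}{19}\,\ell^3(16\ell^3)^{2\ell-2}\le(16\ell^3)^{2\ell}\le\ell^{14\ell}.$$

**Step 2: Expand a partial correlation.**

Fix a conditioning set $S$ and two distinct indices $(a,i),(b,j)\notin S$. Let $\Pi_c$ project onto $\mathrm{span}\{w_k:(c,k)\in S\}$, and put $\Pi=\bigoplus_c\Pi_c$. Conditioning on $X_S$ is the same as conditioning on $\Pi Z$.

Let $u$ be the unit vector in the direction of $(I-\Pi_a)w_i$, placed in block $a$. Define $v$ in block $b$ from $w_j$ in the same way. The partial correlation we want is that of $u^\top Z$ and $v^\top Z$ given $\Pi Z$. Their conditional variances are at most $1.05$. Since $\Pi u=\Pi v=0$, expanding the Schur complement gives their conditional covariance as

$$u^\top v+r\sum_{k\ge0}(-r)^k\,u^\top M(\Pi M)^kv.\tag{5}$$

Suppose $a=b$. By Lemma D.1, the projectors $\Pi_a+uu^\top$ and $\Pi_a+vv^\top$ differ by at most $1/(2\ell)\le1/4$. Hence $|u^\top v|\ge\sqrt{15}/4$. The rest of (5) has magnitude at most $1/19$, so the partial correlation has magnitude greater than $1/2$.

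From now on assume $a\ne b$, so that $u^\top v=0$. By Lemma D.1, $uu^\top$ is within $1/(2\ell)$ of the projector onto a single coordinate, and so is $vv^\top$. Since $\|h_p\|^2=\ell$, for every $p$ we have

$$(u^\top h_p)^2,\ (v^\top h_p)^2\in[1/2,\,3/2].\tag{6}$$

In particular, $|u^\top Mv|\ge1/2$.

**Step 3: Bound the prefix sums.**

Put $g(p)=\frac14+\max_{0\le k\le\ell}|\sum_{t<k}h_p(t)|$. Lemma D.1 gives

$$|h_p^\top\Pi_ch_q|\le g(p+q)\tag{7}$$

for all $c,p,q$.

For a fraction $1/\ell$ of the elements $p$ we have $\pi(p)=0$, and the largest prefix sum is $\ell$. For $0\le j<\nu$, a fraction $2^{-j-1}$ have the lowest nonzero coordinate of $\pi(p)$ in position $j$. In that case $h_p$ sums to zero on each aligned interval of length $2^{j+1}$, so its prefix sums have magnitude at most $2^j$. Therefore

$$\sum_{p\in\mathbb F}g(p)\le m\left(\frac54+\frac\nu2\right)\le2\nu m.\tag{8}$$

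**Step 4: Count the paths.**

Fix $k\ge1$. For a sequence $a=c_0,c_1,\dots,c_k,c_{k+1}=b$ of nonzero field elements, write $p_l=c_lc_{l+1}$ for $0\le l\le k$. Block multiplication gives

$$u^\top M(\Pi M)^kv=\sum_{c_1,\dots,c_k}(u^\top h_{p_0})\,(h_{p_k}^\top v)\prod_{l=1}^kh_{p_{l-1}}^\top\Pi_{c_l}h_{p_l}.$$

We claim that the map $(c_1,\dots,c_k)\mapsto(p_0+p_1,\dots,p_{k-1}+p_k)$ is at most $k$-to-one. Fix its value. Then $p_l=p_0+q_l$ for known elements $q_l$. So $p_0$ determines every $p_l$, and hence every $c_l$. Moreover,

$$b\prod_{l\text{ even}}p_l=a\prod_{l\text{ odd}}p_l\quad(k\text{ odd}),\qquad\prod_{l\text{ even}}p_l=ab\prod_{l\text{ odd}}p_l\quad(k\text{ even}).$$

For odd $k$, this is a polynomial equation in $p_0$ of degree $(k+1)/2$, with leading coefficient $b-a\ne0$. For even $k$, it is monic of degree $k/2+1$. In both cases there are at most $k$ roots, which proves the claim.

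Combining the claim with (6), (7) and (8),

$$|u^\top M(\Pi M)^kv|\le\frac32\,k\Big(\sum_pg(p)\Big)^k\le\frac32\,k\,(2\nu m)^k.$$

**Step 5: Conclude.**

Since $2\nu mr=1/10$, the covariance (5) has magnitude at least

$$r\left(\frac12-\frac32\sum_{k\ge1}k\,10^{-k}\right)\ge0.3\,r.$$

Together with the case $a=b$, this gives

$$\mu(\Sigma)\ge\frac r4=\frac1{80\nu m}\ge\frac{\ell}{240\,\nu d}.$$

A positive margin also means that $\Sigma$ is faithful to $K_d$.

It remains to deduce the bounds on the floor. The lower bound is part of Theorem 3.5, which also gives the upper bound for $16\le\kappa<2^{28}$. For $2^{28}\le\kappa\le e^{\sqrt d}$, take the largest power of two $\ell$ with $14\ell\log\ell\le\log\kappa$. Then $2\le\ell\le\log\kappa\le\sqrt d$. By maximality, $28\ell\log(2\ell)>\log\kappa$, so

$$\frac{\ell}{\log_2\ell}\ge\frac{c\log\kappa}{(\log\log\kappa)^2}.$$

Substituting into $\Phi_\kappa([K_d])\le\mu(\Sigma)^{-2}$ completes the proof. $\square$
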